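# Gaussian Interference Networks with General Message Sets: When Is There a Constant-Gap Capacity Formula?

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study multi-antenna Gaussian networks in which each message is known to an arbitrary set of transmitters and wanted by an arbitrary set of receivers. We give a combinatorial condition on the message set under which the capacity region is within a constant gap of an explicit log-det polytope, for every channel matrix. The condition covers the interference channel with a cognitive relay and arbitrary common messages, the three-receiver broadcast channel with all seven messages, and networks of every size. It is also necessary, provided that for any two non-common messages some transmitter knowing neither holds a message wanted by all receivers. Under this proviso, if the condition fails, no finite expression built from algebraic operations, logarithms and optimizations over real variables approximates the capacity region for all channel matrices, even to within $o(\log \mathrm{SNR})$. For complete message sets, a constant-gap formula exists for all antenna numbers if and only if there is one receiver, or one transmitter and at most three receivers.

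## I. INTRODUCTION

Interference, broadcast and cognitive channels differ only in how messages are distributed among the nodes. Khosravi-Farsani and Marvasti [1] placed them in one model, the Interference Network with General Message Sets (IN-GMS). They proposed a random coding scheme and asked what the best transmission strategy is. An exact answer cannot be expected in general, since Gaussian interference channels can have noncomputable sum capacity [2]. A natural goal is therefore the capacity region to within a constant number of bits.

This goal has been pursued one message set at a time. Constant gaps are known for the two-user interference channel [3], [4], [5], and for its single-antenna versions with a common message [6] or a cognitive transmitter [7]. With a cognitive relay they are known in certain single-antenna regimes [8]. The Gaussian Broadcast Channel (BC) is solved for private messages [9], and for two receivers with a common message [10]. For the nine messages of [1], the degrees-of-freedom region is known for generic channels [11]. The constant-gap result for the X channel [12] excludes a set of gains.

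In this paper we ask which message sets admit a constant-gap formula valid for all channels. We prove the following.

1. For every *admissible* message set, as defined in Section III, one explicit polytope is within a constant gap of the capacity region.
2. Among message sets with an *outside common message* (the proviso in the abstract), no others have a constant-gap formula for all antenna numbers.
3. Complete message sets are classified without this proviso.

The main step is a converse that reads a rate splitting off an arbitrary code. It shows that these split rates satisfy the decoding constraints of the random coding scheme up to a constant, so no Fourier–Motzkin elimination is needed.

Several ingredients are borrowed. Rate splitting is due to Han and Kobayashi [13], and the covariances that keep interference at noise level come from [3], [5]. The three-receiver scheme follows the classical decomposition of three subspaces, used for coding in [14]. The contrast between rational and irrational gains comes from [15], [16], and Lemma 3 is an entropy argument in the style of Katz and Tao [17].

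Section II gives the definitions, Section III the results, and the Appendix three lemmas.

## II. PRELIMINARIES AND DEFINITIONS

Logarithms are binary. $O(1)$ denotes a quantity bounded in terms of the message set and the antenna numbers only. $Z_Q$ denotes fresh centered Gaussian noise of covariance $Q$, independent over time. The parallel sum of positive definite matrices is $A:B=(A^{-1}+B^{-1})^{-1}=A-A(A+B)^{-1}A$. It satisfies

$$y^T(A:B)y=\min_z\,[\,z^TAz+(y-z)^TB(y-z)\,]. \tag{1}$$

**Gaussian IN-GMS:** There are $K$ transmitters and $L$ receivers, with any numbers of antennas. Receiver $j$ observes

$$Y_j=H_jX+Z_j,$$

where $X$ stacks all inputs and the noises are independent standard Gaussian vectors. Signals are real, each antenna has average power at most one, and $H=(H_1,\dots,H_L)$ is fixed and known to all nodes.

Each message $m\in\mathcal M$ is known to a nonempty set $\mathcal T_m$ of transmitters and wanted by at least one receiver. The receivers that do *not* want it are its *victims*, and form the set $\mathcal V_m$. Distinct messages have distinct pairs $(\mathcal T_m,\mathcal V_m)$. A message without victims is *common*. The *complete* message set contains all possible pairs. The messages $W_m$ are independent and uniform. The capacity region $\mathfrak C(H)$ is defined with deterministic encoders and average error probability.

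*Definition:* A region $\mathfrak R(H)$ is *within $g$ bits* of $\mathfrak C(H)$ if it contains $\mathfrak C(H)$, and $R\in\mathfrak R(H)$ implies $((R_m-g)^+)_m\in\mathfrak C(H)$.

*Definition:* A family $\mathfrak R(H)$ is a *formula* if the relation $R\in\mathfrak R(H)$ can be written with finitely many real constants, arithmetic operations, logarithms, inequalities, logical connectives and quantifiers over real variables.

Formulas include all regions given by finitely many log-det inequalities, with unions or intersections over covariance matrices, convex hulls and closures. By Wilkie's theorem [18], a subset of $\mathbb R$ defined in this language is a finite union of points and intervals.

We use two elementary facts.

*Fact 1:* Let $Y=S+Z_Q$ and $\bar Y=Y+Z_{Q'}$ over $n$ channel uses, with $Q\succ0$ and noises independent of $(S,W,O)$. Then

$$I(W;Y|O)\le I(W;\bar Y|O)+\frac n2\log\frac{\det(Q+Q')}{\det Q}.$$

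Indeed, the difference of the two informations is $I(W;Z_{Q'}|\bar Y,O)\le I(Z_{Q'};Z_Q+Z_{Q'})$.

*Fact 2:* Put $\mathsf I(S)=I(S;S+Z_I)$. For random vectors in $\mathbb R^d$ with finite second moments,

$$\mathsf I(S)=H(\lfloor S\rfloor)+O(d),\qquad H(\lfloor S'\rfloor\mid\lfloor S\rfloor)=O(d+\mathbb E\|S-S'\|^2).$$

The second bound holds because an integer variable with second moment $s$ has entropy $O(1+s)$. Taking $S$ and $S+Z_I$ in it gives $\mathsf I(S)\ge H(\lfloor S\rfloor)-O(d)$. Conditioning on $\lfloor S\rfloor$ gives $\mathsf I(S)\le H(\lfloor S\rfloor)+d/2$.

## III. MAIN RESULTS

*Definition:* A message set is *admissible* if:

- **(A1)** Every message has at most two victims.
- **(A2)** Any two messages that share a victim can be labeled $m,m'$ so that either
  - $|\mathcal V_{m'}|=1$ and $\mathcal T_m\subseteq\mathcal T_{m'}$, or
  - $L=3$, $|\mathcal V_m|=|\mathcal V_{m'}|=2$ and $\mathcal T_m=\mathcal T_{m'}$.

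In the first alternative, $m'$ is a cloud center for $m$ in the superposition structure of [1].

We group an admissible message set into *blocks*. If the second alternative occurs, the messages with two victims are private messages to distinct receivers, with the same transmitters. They form the *triple block*, whose victim set is taken to be $\{1,2,3\}$. Every other message is a block by itself.

By (A2), the blocks having a given receiver as a victim form a chain $b_1,b_2,\dots$ with

$$\mathcal T_{b_1}\subseteq\mathcal T_{b_2}\subseteq\cdots,\qquad |\mathcal V_{b_i}|=1\ \text{ for } i\ge2. \tag{2}$$

The *predecessors* of $b_i$ are $b_1,\dots,b_{i-1}$. Only blocks with exactly one victim can have predecessors.

Next we define *streams*. Let $H_{j,b}$ consist of the columns of $H_j$ belonging to $\mathcal T_b$. For $F\subseteq\mathcal V_b$ put

$$N_F=\Big(I+\sum_{v\in F}H_{v,b}^TH_{v,b}\Big)^{-1},\qquad\text{so that}\quad H_{v,b}N_FH_{v,b}^T\preceq I\ \text{ for } v\in F. \tag{3}$$

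For each $J\subseteq\mathcal V_b$ there is a stream $(b,J)$ on the antennas of $\mathcal T_b$, with covariance $Q_{b,J}=N_{\mathcal V_b\setminus J}$. It is *heard* by all receivers outside $\mathcal V_b\setminus J$.

In the triple block we omit $J=\emptyset$ and add a stream $*$, heard by all receivers. At receiver $j$ its covariance is taken to be $Q_*=N_{j+1}:(N_j+N_{j+2})$, with indices modulo 3.

Let $\mathcal S_j$ be the set of streams heard by $j$. For $S\subseteq\mathcal S_j$, with covariances padded by zeros, put

$$\ell_j(S)=\tfrac12\log\det\Big(I+\sum_{\sigma\in S}H_jQ_\sigma H_j^T\Big),\qquad x(S)=\sum_{\sigma\in S}x_\sigma .$$

Let $\mathfrak R_c(H)$ be the set of nonnegative rate tuples for which there are $x_\sigma\ge0$ such that

$$x(S)\le\ell_j(S)+c\qquad\text{for all } j \text{ and } S\subseteq\mathcal S_j, \tag{4}$$

$$R_m\le\sum_{J\subseteq\mathcal V_m}x_{m,J}\qquad\text{for } m \text{ outside the triple block}, \tag{5}$$

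$$\sum_{j\in F}R_{(j)}\le\sum_{J:\,J\cap F\ne\emptyset}x_{b,J}+\min(|F|,2)\,x_*\qquad\text{for } F\subseteq\{1,2,3\}. \tag{6}$$

Condition (6) applies only if there is a triple block $b$. In it, $R_{(j)}$ is the rate of the private message of receiver $j$, or zero if there is none.

**Theorem 1)** *Let $\mathcal M$ be admissible. There are constants $c$ and $g$, depending only on $\mathcal M$ and the antenna numbers, such that $\mathfrak R_c(H)$ is within $g$ bits of $\mathfrak C(H)$ for every $H$. If there is no triple block, independent Gaussian codebooks attain this gap.*

*Remarks:*

1. Common messages are unrestricted and may be held by any sets of transmitters.
2. With two receivers, admissibility means that the private messages of each receiver have nested transmitter sets. For the nine messages of [1], it excludes only the pairs $\{M_{11},M_{21}\}$ and $\{M_{12},M_{22}\}$. Thus 288 of the 512 subsets are admissible.
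3. The three-receiver BC with all seven messages is admissible.

*Proof of Theorem 1)*

For the direct part, fix $c$ and take $R,x$ satisfying (4)–(6). Put $x'_\sigma=(x_\sigma-c')^+$ for a large constant $c'$. The rates $(R_m-9c')^+$ satisfy (5) and (6) with $x'$ in place of $x$.

The right side of (6) is a sum of polymatroid rank functions, and the polymatroid of a sum is the sum of the polymatroids [19, Ch. 44]. It therefore suffices to deliver each stream $(b,J)$ at rate $x'_{b,J}$ to all receivers that hear it, together with an independent rate $x'_*$ to each of any two chosen receivers. We then time-share over the chosen pair.

*Encoding steps:*

*Step 1:* Each stream $\sigma\ne*$ with $x'_\sigma>0$ uses an independent random codebook with symbols $U_\sigma\sim\mathcal N(0,Q_\sigma)$.

*Step 2:* Suppose there is a triple block, on $t$ antennas. Let $\Pi$ be the orthogonal projection onto the kernel of $[N_1^{1/2}\ N_2^{1/2}\ N_3^{1/2}]$. Let $A_j$ be $N_j^{1/2}$ times the $j$th block row of $\Pi$. Then

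$$A_1+A_2+A_3=0,\qquad A_jA_j^T=N_j:(N_{j+1}+N_{j+2})\preceq N_j .$$

Let $q=\lceil2^{x_*}\rceil$. Let $\lambda$ be the coordinatewise fractional part of $i\alpha$, where $i$ is uniform on $[1:q]$ and $\alpha\in[0,1)^{3t}$ is chosen below. To serve receivers $j$ and $k$, with $l$ the third receiver, set $\lambda_l=0$. Encode the data for $j$ in $\lambda_k$ and the data for $k$ in $\lambda_j$, using independent random codebooks with symbols distributed as $\lambda$.

*Step 3:* Send $\sum_\sigma U_\sigma+\sum_iA_i\lambda_i$, multiplied by a constant small enough to meet the power constraints. This constant is independent of $H$ and changes each $\ell_j$ by $O(1)$, so we suppress it.

*Decoding steps:* Put $G_j=H_{j,b}A_{j+1}$ and $D_j=\lambda_{j+1}-\lambda_{j+2}$, where $b$ is the triple block. Since

$$\sum_iA_i\lambda_i=A_{j+1}D_j+A_j(\lambda_j-\lambda_{j+2}),$$

receiver $j$ observes

$$Y_j=\sum_{\sigma\text{ heard}}H_jU_\sigma+G_jD_j+E_j+Z_j,$$

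where $\mathbb E\|E_j\|^2=O(1)$ by (3). It jointly decodes the Gaussian streams it hears, treating everything else as noise. If it is served by $*$, it then decodes its own sequence, which is $\pm D_j$. Without a triple block, read $G_j=0$, $Q_*=0$ and $x_*=0$.

*Analysis of error probability:* The variable $D_j$ takes at most $2q\cdot2^{3t}$ values, so $\mathsf I(G_jD_j)\le x_*+O(1)$. Also, $D_j$ is $\pm\lambda$ plus an independent variable. By Lemma 1, one choice of $\alpha$ therefore gives

$$\mathsf I\Big(\sum_{\sigma\in S}H_jU_\sigma+G_jD_j\Big)\ge\min\{\ell_j(S)+x_*,\ \ell_j(S\cup\{*\})\}-O(1) \tag{7}$$

for every $j$ and every set $S$ of transmitted Gaussian streams heard by $j$. By Fact 2, adding $E_j$ changes $\mathsf I$ by $O(1)$. Conditioning on the other heard Gaussian streams and using (4), we get

$$I(U_S;Y_j|U_{S^c})\ge\min\{\ell_j(S),\ \ell_j(S\cup\{*\})-x_*\}-O(1)\ge x(S)-c-O(1).$$

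For large $c'$ this exceeds $x'(S)$ for every nonempty $S$. These are the multiple-access conditions for the first decoding stage. Taking $S=\emptyset$ in (7) shows that the second stage supports rate $x_*-c-O(1)$, and hence $x'_*$. This proves the direct part.

*Converse:* Fix a code of length $n$ with small error probability. For a block $b$, let $O_b$ consist of all messages outside $b$ and its predecessors. By (2), the inputs outside $\mathcal T_b$ are functions of $O_b$. With $X_b$ the input sequence of $\mathcal T_b$, define

$$u(F)=\tfrac1nI(W_b;Y_F|O_b),\qquad f(Q)=\tfrac1nI(W_b;X_b+Z_Q|O_b).$$

We write $u_b$ when the block must be named, and $\lesssim$ for an inequality up to $O(1)$. Lemma 2 lists the properties of $u$ and $f$. For disjoint $F,F'$ we have $N_F:N_{F'}\preceq N_{F\cup F'}$. So for a block with several victims, Lemma 2 gives

$$f(N_F+N_{F'})\lesssim u(F)+u(F')-u(F\cup F'). \tag{8}$$

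*Choice of stream rates.* We label the streams of a block by $J$.

- For a common message, $x_\emptyset=R_m$.
- For one victim $v$, put $x_v=u(v)$ and $x_\emptyset=R_m-u(v)$.
- For two victims $v,w$, put $x_\emptyset=R_m-u(vw)$, $x_v=u(vw)-u(w)$, $x_w=u(vw)-u(v)$ and $x_{vw}=u(v)+u(w)-u(vw)$.

For the triple block, let

$$i_{jk}=u(j)+u(k)-u(jk),\qquad \iota=\sum_ju(j)-\sum_{j<k}u(jk)+u(123),$$

$$\gamma=\min\{f(N_1+N_2+N_3),\,i_{12},\,i_{13},\,i_{23}\}.$$

By (8), $\gamma=f(N_1+N_2+N_3)+O(1)$. For $\{j,k,l\}=\{1,2,3\}$ put

$$x_{123}=\max(\gamma,\iota),\quad x_*=x_{123}-\iota,\quad x_{jk}=i_{jk}-x_{123},\quad x_j=u(123)-u(kl).$$

All these rates are nonnegative by Lemma 2(c); in particular, submodularity gives $i_{jk}\ge\iota$.

The right side of (6) equals $u(F)$. With $x_{123}=\iota$ this is inclusion–exclusion. It remains true when $x_{123}$ and $x_*$ increase, and each $x_{jk}$ decreases, by the same amount. Hence (6) holds up to $o(1)$ by Fano's inequality, and (5) holds by construction.

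Moreover, the streams of $b$ heard by $j$ have total rate $u_b(j)$ if $j\in\mathcal V_b$, and $R_b$ otherwise. It remains to prove (4).

*A bound for one block.* Let $S_b$ be a set of streams of $b$ heard by $j$, and let $Q$ be the sum of their covariances. We claim that

$$\tfrac1nI(W_b;Y_j+H_{j,b}Z_Q|O_b)\lesssim\text{total rate of the streams of } b \text{ in } \mathcal S_j\setminus S_b. \tag{9}$$

This is immediate if $S_b$ is empty. Otherwise, data processing bounds the left side by $f(Q)$. If $j\in\mathcal V_b$, then (3) improves the bound to $f(N_j+Q)$.

If $S_b$ contains the stream $J=\mathcal V_b$, then $f(Q)\le f(I)=O(1)$. Up to symmetry, Table 1 lists all remaining cases.

| Victims | Receiver | $S_b$ contains | Left side of (9) is at most | which is $\lesssim$ |
|---|---|---|---|---|
| $v$ | $j\ne v$ | only $\emptyset$ | $f(N_v)$ | $x_v$ |
| $v,w$ | $j\ne v,w$ | $v$ and $w$ | $f(N_v+N_w)$ | $x_{vw}$ |
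| $v,w$ | $j\ne v,w$ | $v$, not $w$ | $f(N_w)$ | $x_w+x_{vw}$ |
| $v,w$ | $j\ne v,w$ | only $\emptyset$ | $f(N_{vw})$ | $x_v+x_w+x_{vw}$ |
| $v,w$ | $j=v$ | only $v$ | $f(N_v+N_w)$ | $x_{vw}$ |
| $1,2,3$ | $j=1$ | $12$ and $13$ | $f(N_1+N_2+N_3)$ | $x_{123}$ |
| $1,2,3$ | $j=1$ | $13$, not $12$ | $f(N_1+N_2)$ | $x_{12}+x_{123}$ |
| $1,2,3$ | $j=1$ | only $1$ | $f(N_1+N_{23})$ | $u(1)-x_1$ |
| $1,2,3$ | $j=1$ | $*$, not $12$ or $13$ | $f(N_1+Q_*)$ | $x_{12}+x_{13}+x_{123}$ |

Table 1. The cases of (9).

Every row but the last follows from Lemma 2(b), (8) and the estimate of $\gamma$. For the last row, put $P=(N_1+N_2):(N_1+N_3)$. Let $z$ attain the minimum (1) for $Q_*=N_2:(N_1+N_3)$. Use the same $z$ for $P$, together with

$$z^TN_1z\le2y^TN_1y+2(y-z)^TN_1(y-z).$$

This gives $P\preceq3(N_1+Q_*)$, so $f(N_1+Q_*)\lesssim f(P)$. There are two cases.

- If $x_{123}=\gamma$, then Lemma 2(a), (c) and (8) give $f(P)\lesssim i_{12}+i_{13}-\gamma=x_{12}+x_{13}+x_{123}$.
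- Otherwise $x_*=0$. Since $P\succeq\frac12(N_1+N_{23})$, the preceding row gives $f(P)\lesssim u(1)-x_1=x_{12}+x_{13}+x_{123}$.

This proves (9).

*Summing over blocks.* Fix $j$ and $S\subseteq\mathcal S_j$, and let $W$ denote all messages. Apply Fano's inequality to the blocks with $j\notin\mathcal V_b$, and the chain rule along (2) to the others. This gives

$$x(\mathcal S_j)=\sum_{b:\,j\notin\mathcal V_b}R_b+\sum_{b:\,j\in\mathcal V_b}u_b(j)\le\tfrac1nI(W;Y_j)+o(1). \tag{10}$$

Let $\bar Y$ be $Y_j$ plus fresh noise of covariance $\sum_{\sigma\in S}H_jQ_\sigma H_j^T$. By Fact 1,

$$\tfrac1nI(W;Y_j)\le\ell_j(S)+\tfrac1nI(W;\bar Y). \tag{11}$$

List the blocks so that predecessors come first. Expand $I(W;\bar Y)$ by the chain rule, conditioning each block on the later ones. The later blocks lie in $O_b$ and the messages are independent, so

$$\tfrac1nI(W;\bar Y)\le\sum_b\tfrac1nI(W_b;\bar Y|O_b)\lesssim x(\mathcal S_j\setminus S), \tag{12}$$

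where the last step uses data processing and (9). Combining (10)–(12) gives $x(S)\lesssim\ell_j(S)$, which is (4) for a suitable constant $c$. Since $\mathfrak R_c(H)$ is closed, the converse follows. ∎

We now turn to the message sets that are not admissible.

*Definition:* $\mathcal M$ has an *outside common message* if, for any two non-common messages (possibly equal), some transmitter that knows neither holds a common message.

**Theorem 2)** *Suppose that $\mathcal M$ has an outside common message and is not admissible. Give each transmitter at least two antennas and each receiver at least three. Then no formula is within a constant gap of $\mathfrak C(H)$ for all $H$. The same is true for any gap that is $o(\log\|H\|)$ as $\|H\|\to\infty$.*

*Remarks:*

1. Any message set acquires an outside common message when one new transmitter with one common message is added, and this does not affect admissibility. So an arbitrary $\mathcal M$ is admissible exactly when this extension has a constant-gap formula for all antenna numbers.
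2. The hypothesis cannot simply be dropped. The BC with four private messages is not admissible, yet it has an exact formula [9].

*Proof of Theorem 2)*

Choose a message $m$ violating (A1) or, if there is none, a pair $m,m'$ violating (A2). Choose a common message $m_0$ held by a transmitter that knows none of the chosen messages. Let $X_0$ be one input of that transmitter. We select two more inputs $U,V$ and set the gains of all other inputs to zero.

For parameters $\theta>1$ and $\rho>1$, the receivers observe the following signals in noise:

- A *crowded* receiver sees $\rho(F+X_0)$, where $F$ is one of $U$, $V$, $U+V$.
- One *test* receiver sees $\rho(U+\theta V)$ and $\rho X_0$.
- Every other receiver sees $\rho U$, $\rho V$ and $\rho X_0$.

*Case 1: $m$ violates (A1).* Place $U,V$ at a transmitter of $m$. Crowd three victims with $U$, $V$ and $U+V$. The test receiver is any receiver that wants $m$.

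In the remaining cases, crowd a shared victim of $m$ and $m'$ with $U+V$.

*Case 2: $\mathcal T_m$ and $\mathcal T_{m'}$ are incomparable.* Place $U$ in $\mathcal T_m\setminus\mathcal T_{m'}$ and $V$ in $\mathcal T_{m'}\setminus\mathcal T_m$. The test receiver is any receiver that wants $m'$.

*Case 3: $\mathcal T_m\subsetneq\mathcal T_{m'}$, after relabeling.* Then $m'$ has a second victim, which we crowd with $U$. Place $U$ in $\mathcal T_m$ and $V$ in $\mathcal T_{m'}\setminus\mathcal T_m$. The test receiver is any receiver that wants $m'$.

*Case 4: $\mathcal T_m=\mathcal T_{m'}$.* Both messages have a second victim, these victims are distinct, and $L\ge4$. Crowd that of $m'$ with $U$ and that of $m$ with $V$. Place $U,V$ in $\mathcal T_m$. The test receiver is any fourth receiver; it wants both messages.

Let $R(\epsilon,\rho)$ assign rate $\frac{1-\epsilon}2\log\rho$ to each of $m,m',m_0$, and zero to all other messages. In Case 1 there is no $m'$, and $m$ gets twice this rate.

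*Irrational gains.* Let $\theta=k\sqrt2$ with $k$ a positive integer, and let $q=\lfloor\sqrt\rho\rfloor$. Send

$$U=a/q,\qquad V=a'/q,\qquad X_0=a_0/q^2,$$

where $a,a',a_0$ are uniform on $[0:q-1]$. These symbols carry $m,m',m_0$ through independent random codebooks. In Case 1, $(a,a')$ carries $m$.

For integers $r,s$ of magnitude below $q$, not both zero,

$$|r+\theta s|=\frac{|r^2-2k^2s^2|}{|r-\theta s|}\ge\frac1{(1+\theta)q}.$$

Thus each receiver's noiseless output determines the symbols it wants, and its distinct values are separated by a constant depending only on $\theta$. By Fact 2, each wanted symbol has mutual information $\log q-O_\theta(1)$ with the output. So for every $\epsilon\in(0,1)$, $R(\epsilon,\rho)$ is achievable for all large $\rho$.

*Integer gains.* Let $\theta$ be an integer and suppose $R(\epsilon,\rho)$ is achievable. Put $\bar U=\lfloor\rho U^n\rfloor$ and $\bar V=\lfloor\rho V^n\rfloor$. Condition all entropies on the messages other than $m,m'$, which determine $X_0^n$. Measure entropies in units of $\frac n2\log\rho$, and omit terms that vanish as $n$ and then $\rho$ grow. We claim that

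$$H(\bar U),\ H(\bar V),\ H(\bar U+\bar V)\le1+\epsilon,\qquad H(\bar U+\theta\bar V)\ge2-2\epsilon. \tag{13}$$

A crowded receiver obtains at most 2 units, of which $m_0$ takes $1-\epsilon$. Fact 2 gives the upper bound for its signal $F$. If no receiver is crowded with $U$, or with $V$, then that input depends on only one of $m,m'$, and the bound holds again.

In Cases 1 and 4, the lower bound is Fano's inequality at the test receiver. In Cases 2 and 3, $V^n$ is a function of $W_{m'}$, and the test receiver gives

$$H(\bar U+\theta\bar V)\ge1-\epsilon+H(\bar U|W_{m'}).$$

Given $W_{m'}$, each receiver sees at most one noisy copy of $\rho U^n$, and some receiver decodes $m$. Hence $H(\bar U|W_{m'})\ge1-\epsilon$. This proves (13).

Lemma 3 is linear in the entropies, so it holds conditionally. Since $H(\bar U,\bar V)\ge H(\bar U+\theta\bar V)$, the bounds (13) give $\delta\le12\epsilon$ in that lemma. Therefore

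$$2-2\epsilon\le1+\epsilon+12C_\theta\epsilon,$$

which fails for small $\epsilon$. For such $\epsilon$, $R(\epsilon,\rho)$ is not achievable when $\rho$ is large.

Finally, suppose a formula $\mathfrak R$ has gap $o(\log\|H\|)$. Consider the set of $\theta>1$ such that, for every $\epsilon\in(0,1)$, $R(\epsilon,\rho)$ lies in $\mathfrak R$ for all large $\rho$. By Wilkie's theorem this set is a finite union of points and intervals. But it contains every $k\sqrt2$ and no integer, which is impossible. ∎

**Corollary)** *The complete message set has a constant-gap formula for all antenna numbers if and only if $L=1$, or $K=1$ and $L\le3$.*

*Proof)* The listed message sets are admissible. If $K,L\ge2$, use Case 2 with the messages from transmitters 1 and 2 to receiver 1. If $K=1$ and $L\ge4$, use Case 1 with a private message.

In both situations, let $m_0$ be the message from all transmitters to exactly the crowded receivers, and delete the separate input $X_0$. For irrational gains, add $(1,-1/\theta)\,a_0/q^2$ to $(U,V)$. This term cancels at the test receiver. It reaches each crowded receiver with a nonzero coefficient of magnitude at most one, so the outputs remain separated. The argument for integer gains is unchanged. ∎

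As an example, consider the multi-antenna interference channel with a cognitive relay. Here $\mathcal T_1=\{1,3\}$, $\mathcal T_2=\{2,3\}$, and each message has the other user's receiver as its only victim. The region (4)–(5) is the same as for the ordinary interference channel in which each source owns a separate copy of the relay antennas. By Theorem 1, the two capacity regions differ by a constant for all channel matrices. In particular, the relay loses only a constant by sending a sum of separately encoded signals.

## CONCLUSION

We determined the capacity region of every Gaussian IN-GMS with an admissible message set to within a constant gap. Rate splitting with Gaussian random codebooks suffices, with one additional structured stream for the exceptional three-receiver block. Among message sets with an outside common message, admissibility is also necessary for a constant-gap formula to exist for all antenna numbers. Without that hypothesis we classified the complete message sets; the general case remains open.

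## APPENDIX

*Lemma 1)* Fix finitely many pairs $(G,\Sigma)$, where $\Sigma\succ0$ and $G$ has $d$ columns, and fix $q\ge1$. There is $\alpha\in[0,1)^d$ such that, for every pair,

$$h(G\lambda+Z_\Sigma)\ge\min\Big\{\tfrac12\log\det\Sigma+\log q,\ \tfrac12\log\det(\Sigma+GG^T)\Big\}-C.$$

Here $\lambda$ is the fractional part of $i\alpha$ with $i$ uniform on $[1:q]$. The constant $C$ depends only on the dimensions and the number of pairs.

*Proof)* Let $p$ be the density of $G\lambda+Z_\Sigma$. By Jensen's inequality, its entropy is at least $-\log\int p^2$. Put $B=G^T\Sigma^{-1}G$, and let $\Delta$ be the difference of two independent copies of $\lambda$. Then

$$\int p^2\le(\det\Sigma)^{-1/2}\,\mathbb E\,e^{-\Delta^TB\Delta/4}.$$

Choose $\alpha$ uniformly. The two indices coincide with probability $1/q$. Otherwise $\Delta$ lies in $(-1,1)^d$ and is uniform modulo $\mathbb Z^d$, so its density is at most one. This case contributes at most

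$$e^{d/4}\int_{\mathbb R^d}e^{-y^T(I+B)y/4}\,dy=e^{d/4}(4\pi)^{d/2}\det(I+B)^{-1/2}.$$

Since $\det\Sigma\,\det(I+B)=\det(\Sigma+GG^T)$, the mean of $\int p^2$ over $\alpha$ is at most a constant times

$$q^{-1}(\det\Sigma)^{-1/2}+\det(\Sigma+GG^T)^{-1/2}.$$

Markov's inequality and a union bound over the pairs finish the proof. ∎

*Lemma 2)* For every block:

- (a) $f$ is nonincreasing, and $f(Q)\lesssim f(Q')$ whenever $Q'\preceq3Q$.
- (b) $f(N_F)=u(F)+O(1)$ for all $F\subseteq\mathcal V_b$, including $F=\emptyset$.
- (c) If the block has no predecessors, then $u$ is nondecreasing and submodular, and $f(Q:Q')+f(Q+Q')\lesssim f(Q)+f(Q')$.

*Proof)* Part (a) follows from data processing and Fact 1.

For (b), given $O_b$, the pair $(Y_F,X_b+Z_I)$ has a sufficient statistic of the form $X_b+Z_{N_F}$. The second observation adds at most $I(X_b;X_b+Z_I)=O(n)$, by the power constraint.

For (c), $X_b$ is a function of $(W_b,O_b)$. The outputs are thus conditionally independent given $(W_b,O_b)$, which makes $u$ submodular; monotonicity is clear. For the same reason,

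$$n\,[f(Q)+f(Q')-f(Q:Q')]=I(X_b+Z_Q;\,X_b+Z_{Q'}\,|\,O_b).$$

Add independent noise to each observation so that both have noise covariance $Q+Q'$. By data processing and the same identity, the right side is at least

$$n\,[\,2f(Q+Q')-f(\tfrac12(Q+Q'))\,].$$

By (a), this is at least $n[f(Q+Q')-O(1)]$. ∎

*Lemma 3)* For each positive integer $\theta$ there is $C_\theta$ such that, for all $n$ and all finitely supported, possibly dependent, $U,V\in\mathbb Z^n$,

$$H(U+\theta V)\le H(V)+C_\theta\,\delta,\qquad \delta=2[H(U)+H(V)+H(U+V)]-3H(U,V).$$

*Proof)* We use an inequality of Wu, Shamai and Verdú [20]. There is a constant $\tau_\theta$ such that independent discrete variables $D,E$ in any abelian group satisfy

$$H(\theta D+E)\le H(D+E)+\tau_\theta\,[\,2H(D+E)-H(D)-H(E)\,]. \tag{14}$$

Put $p=(U,V)$, $S=U+V$ and $h=H(p)/2$. Since $\delta=I(U;V)+I(U;S)+I(V;S)$, each of $H(U),H(V),H(S)$ equals $h+O(\delta)$.

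Draw a copy $p'=(U',V')$ of $p$. Given $p'$, independently draw $p$ from its law conditioned on $U=U'$, and another copy $p''$ from the law conditioned on $V''=V'$. Then

$$H(p,p')=3h+O(\delta),\qquad H(p,p',p'')=4h+O(\delta).$$

Let $D=V-V'=S-S'$ and $E=U'-U''=S'-S''$.

The variable $D$ is a function of each of $(V,V')$ and $(S,S')$, and these pairs together determine $(p,p')$. Submodularity gives $H(D)\le h+O(\delta)$. Also $H(D|p')=H(V|U)=h+O(\delta)$, so $I(D;p')=O(\delta)$. The same statements hold for $E$.

Next, $D+E$ is a function of each of $(D,E)$ and $(S,S'')$. Together these determine $(S,S',S'')$. That triple and $U$ determine $(p,p',p'')$, so the triple has entropy at least $3h-O(\delta)$. Submodularity now gives $H(D+E)\le h+O(\delta)$.

Given $p'$, the variables $D$ and $E$ are independent. Applying (14) conditionally on $p'$ yields

$$H(\theta D+E)\le H(\theta D+E|p')+I(D;p')+I(E;p')\le h+O_\theta(\delta).$$

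Finally, $\theta D+E=(U+\theta V)-(U''+\theta V'')$. The pair $(p,p'')$ determines $p'$, so $I(p;p'')=O(\delta)$. Hence

$$H(U+\theta V)\le H(\theta D+E)+I(p;p'')\le H(V)+O_\theta(\delta).\qquad∎$$

## REFERENCES

[1] R. Khosravi-Farsani and F. Marvasti, "Interference networks with general message sets: A random coding scheme," arXiv, July 2011.

[2] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[3] R. Etkin, D. Tse and H. Wang, "Gaussian interference channel capacity to within one bit," arXiv:cs/0702045.

[4] E. Telatar and D. Tse, "Bounds on the capacity region of a class of interference channels," *Proc. ISIT*, 2007.

[5] S. Karmakar and M. K. Varanasi, "The capacity region of the MIMO interference channel and its reciprocity to within a constant gap," arXiv:1102.0267.

[6] C. S. Vaze and M. K. Varanasi, "Independent signaling achieves the capacity region of the Gaussian interference channel with common information to within one bit," arXiv:1202.6658.

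[7] S. Rini, D. Tuninetti and N. Devroye, "Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results," arXiv:1010.5806.

[8] A. Dytso, S. Rini, N. Devroye and D. Tuninetti, "On the capacity region of the two-user interference channel with a cognitive relay," arXiv:1409.2370.

[9] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[10] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, 2014.

[11] Y. Wang and M. K. Varanasi, "Degrees of freedom of the MIMO 2×2 interference network with general message sets," arXiv:1603.01651.

[12] U. Niesen and M. A. Maddah-Ali, "Interference alignment: From degrees-of-freedom to constant-gap capacity approximations," arXiv:1112.4879.

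[13] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, 1981.

[14] Y. Yao and S. A. Jafar, "The capacity of 3 user linear computation broadcast," *IEEE Trans. Inf. Theory*, 2024.

[15] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, 2009.

[16] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[17] N. H. Katz and T. Tao, "Bounds on arithmetic projections, and applications to the Kakeya conjecture," *Math. Res. Lett.*, 1999.

[18] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, 1996.

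[19] A. Schrijver, *Combinatorial Optimization*, Springer, 2003.

[20] Y. Wu, S. Shamai and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.
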